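\documentclass{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title[]{\lowercase{t}-SNE preserves neighbors \\ almost as well as any embedding can}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a guarantee for t-SNE that makes no assumption on the data. We judge an embedding by the geometric mean of the ranks at which it shows the true neighbors of a point. On every set of $N$ points, a minimizer of the t-SNE loss is within a factor $O(\log^2 N)$ of the best planar embedding, and a factor $(\log N)^{1-o(1)}$ can occur. For data in $\R^D$ at fixed perplexity, this mean rank is bounded independently of $N$, and the dependence $D^{D/2}$ on the dimension is optimal. We also determine what is being optimized for other power-law kernels and under exaggeration. Among these kernels, the Cauchy kernel has the lightest tail for which the guarantee holds in the plane.
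\end{abstract}

\maketitle

\section{Introduction and main result}

\subsection{Introduction.}
Stochastic Neighbor Embedding \cite{HR} and its successor t-SNE \cite{MH} are meant to draw a data set so that neighbors remain neighbors. The first rigorous result is due to Shaham and Steinerberger \cite{SS}. They measured an embedding by the mean logarithmic rank of pairs of points from the same cluster, and bounded this quantity for the optimal SNE embedding of well-separated clusters. Their argument did not cover classical t-SNE. They asked what happens without separation, and whether the optimal embedding actually minimizes their measure.

Later guarantees \cite{LS,AHK,CM} treat clustered data and rely on the early exaggeration phase of the algorithm. Large-sample limits are studied in \cite{AF,MP,CHMP}. Negative results are also known: minimizers of the loss can be uninformative \cite{LM}, and most neighborhood graphs have no faithful drawing in bounded dimension \cite{SBV}. Venna et al.\ \cite{V} interpret the SNE loss as a smoothed form of recall. As far as we know, there is no theorem that compares the neighborhoods in a t-SNE picture of arbitrary data with those that another method could have produced.

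We prove such a theorem. Up to a logarithmic correction, which is necessary, classical t-SNE minimizes the mean logarithmic rank on \emph{every} data set. If the optimal t-SNE embedding scatters the neighbors, then so does every other planar embedding.

\subsection{t-SNE and our Setup}
Let $x_1,\dots,x_N\in\R^D$, $N\geq 2$, and let
$$ p_{j|i}=\frac{\exp(-\|x_i-x_j\|^2/2\sigma_i^2)}{\sum_{\ell\neq i}\exp(-\|x_i-x_\ell\|^2/2\sigma_i^2)} \qquad (j\neq i).$$
A \emph{random pair of neighbors} $(i,j)$ is obtained by choosing $i$ uniformly and then $j$ with probability $p_{j|i}$. The symbols $\E$ and $\P$ refer to this pair and to any auxiliary randomness. The number $K=\exp \E\log(1/p_{j|i})$ is the \emph{perplexity}; with the usual calibration of the scales $\sigma_i$, it is the value chosen by the user.

An \emph{embedding} is any list $\psi=(\psi_1,\dots,\psi_N)$ of points in $\R^d$. For $\beta>0$ put
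$$ f(s)=(1+s^2)^{-\beta/2},\qquad f_{ij}=f(\|\psi_i-\psi_j\|),\qquad z_i=\sum_{\ell\neq i}f_{i\ell},\qquad z=\frac1N\sum_{i=1}^N z_i,$$
and for $\rho\geq1$ define the loss
$$ L(\psi)=\rho\,\E\log\frac{1}{f_{ij}}+\log z .$$
\emph{Classical t-SNE} is the case $d=\beta=2$, $\rho=1$. Then $L$ is, up to a term independent of $\psi$, the Kullback--Leibler divergence between $(p_{j|i}+p_{i|j})/2N$ and $f_{ij}/Nz$. Other values of $\beta$ give the kernels of \cite{Kobak}, up to a dilation of $\psi$, and $\rho$ is the exaggeration factor \cite{BBK}.

We call $\psi^*$ \emph{optimal} if $L(\psi^*)\leq\inf L+1$; this includes all global minimizers. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d$ and $\beta$. For classical t-SNE they are universal.

\subsection{Quality of an Embedding.}
The \emph{rank} of $j$ as seen from $i$, and the \emph{quality} of $\psi$, are
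$$ r_\psi(i,j)=\#\left\{\ell\neq i:\|\psi_\ell-\psi_i\|\leq\|\psi_j-\psi_i\|\right\} \qquad\mbox{and}\qquad Q(\psi)=\E\log r_\psi(i,j).$$
This is the measure of \cite{SS}, with a random pair of neighbors in place of a random pair from a cluster (and without counting $i$ itself). Small values are good, and $e^{Q(\psi)}$ is the geometric mean of the ranks at which true neighbors appear. The measure does not involve the kernel $f$ and is unchanged by dilations. Since
$$Q(\psi)=\int_0^\infty \P\left(r_\psi(i,j)>e^u\right)du,$$
it is the area above the recall curve on a logarithmic axis. The natural benchmark is $\log K$.

\begin{lem}
The data $x=(x_1,\dots,x_N)$, viewed as an embedding, satisfy $Q(x)\leq\log K$. Every embedding $\psi$, in any dimension, satisfies
$$Q(\psi)\geq\log K-\log(1+\log K)-1.$$
\end{lem}

\subsection{Main result}
The optimal t-SNE embedding competes with all planar embeddings at once.

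\begin{theorem}[t-SNE is nearly optimal on every data set]\label{thm:main}
Let $\psi^*$ be optimal for classical t-SNE. For every data set and every planar embedding $\phi$,
\begin{equation}\label{eq:main}
Q(\psi^*)\leq Q(\phi)+2\log(1+Q(\phi))+C.
\end{equation}
Conversely, for every $\varepsilon>0$ there are arbitrarily large data sets on which every optimal $\psi^*$ satisfies
\begin{equation}\label{eq:loglog}
Q(\psi^*)\geq\min_\phi Q(\phi)+(1-\varepsilon)\log\log N.
\end{equation}
\end{theorem}

Thus, if some picture shows the neighbors at geometric mean rank $R$, then t-SNE shows them at geometric mean rank at most $CR\log^2(eR)$. For t-SNE, this answers the question of \cite{SS} whether the optimal embedding minimizes $Q$: it does not, and the largest possible excess is of order exactly $\log\log N$.

The proof of \eqref{eq:main} works for arbitrary weights $p_{j|i}\geq0$ with $\sum_{j\neq i}p_{j|i}=1$, so it covers the sparse affinities used in practice. It shows that $Q(\psi)\leq L(\psi)$ for all $\psi$, and that $\inf L$ is at most the right-hand side of \eqref{eq:main}. An embedding whose loss exceeds the infimum by $\Delta$ therefore satisfies \eqref{eq:main} with $\Delta$ added. The bound also holds for the row-normalized variant of t-SNE in \cite{SS}, whose loss $\E\log(z_i/f_{ij})$ lies between $Q$ and $L$.

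The competitor may also live in a higher dimension. Taking it to be the data set itself gives an absolute guarantee.

\begin{theorem}[Arbitrary data in $\R^D$]\label{thm:dim}
For every finite data set in $\R^D$ with perplexity $K$, every optimal embedding for classical t-SNE satisfies
$$ e^{Q(\psi^*)}\leq (CD)^{D/2}\,K\log^2(eK).$$
For every $D$ there are a perplexity $K$ and arbitrarily large data sets in $\R^D$ on which every planar embedding $\phi$ satisfies $e^{Q(\phi)}\geq(cD)^{D/2}K$.
\end{theorem}

The upper bound requires no clusters, density or manifold, and it does not depend on $N$ or on the ratios of distances. The factor $D^{D/2}$ is the price of crowding $D$ dimensions into two, and every method has to pay it in the worst case.

\smallskip
\textit{Example.} Suppose the data consist of $n$ groups of $a$ points, and let $\eta$ be the probability that a random pair of neighbors lies in different groups. We show at the end of \S\ref{sec:main} that classical t-SNE satisfies
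\begin{equation}\label{eq:clusters}
Q(\psi^*)\leq\log a+\eta\log n+\log(1+\eta\log n)+C.
\end{equation}
For the well-separated clusters of \cite{SS}, this gives the bound $\log a+C$ for their original measure. They proved $200\log(2a)$ for SNE, and the lower bound $\log a-1$ for all embeddings.

\subsection{Extensions: other kernels and exaggeration}
It is known from experiments that heavier tails reveal finer structure \cite{Kobak}, and that exaggeration trades the recall of nearest neighbors for continuity \cite{BBK}. Both parameters turn out to act through a single number.

For a random variable $Y$ and $0<\theta\leq1$, let $T_\theta(Y)$ be the mean of the largest $\theta$-fraction of its values. This is the conditional value at risk, and
\begin{equation}\label{eq:cvar}
T_\theta(Y)=\inf_{t\in\R}\left\{t+\theta^{-1}\E(Y-t)_+\right\},
\end{equation}
see \cite{RU}. We put $Q_\theta(\psi)=T_\theta(\log r_\psi(i,j))$. Then $Q_1=Q$, while $Q_\theta$ only looks at the fraction $\theta$ of pairs of neighbors that are drawn worst.

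\begin{theorem}[What the loss optimizes]\label{thm:general}
Let $\psi^*$ be optimal for the parameters $d,\beta,\rho$, and let
$$\theta=\frac1\rho\min\left(1,\frac d\beta\right).$$
\begin{enumerate}
\item[(i)] For all weights $p_{j|i}$, every $D\geq 1$ and every embedding $\phi$ into $\R^D$,
$$ Q_\theta(\psi^*)\leq Q_\theta(\phi)+2\log(1+Q_\theta(\phi))+\frac D2\log D+(D+3)\log\frac1\theta+CD.$$
\item[(ii)] No other level has this property. For every $\theta'\in(0,1]$ with $\theta'\neq\theta$, there are $c'>0$ and arbitrarily large data sets on which every optimal $\psi^*$ satisfies
$$Q_{\theta'}(\psi^*)\geq\min_\phi Q_{\theta'}(\phi)+c'\log N,$$
where $\phi$ ranges over embeddings into $\R^d$.
\end{enumerate}
\end{theorem}

Without exaggeration, the loss nearly minimizes $Q$ on all data sets if and only if $\beta\leq d$. In the plane, the Cauchy kernel is exactly the borderline case: any faster power decay loses a power of $N$ in the geometric mean rank on some data. In dimension $d$ the borderline case is the Student kernel with $d-1$ degrees of freedom, a choice proposed on heuristic grounds in \cite{M09}.

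Planar t-SNE with exaggeration $\rho$ nearly minimizes the geometric mean of the worst $1/\rho$ of the ranks. On the line, Propositions \ref{prop:lower} and \ref{prop:draw}, applied to the ordering given by $\phi$, leave no logarithmic term: one-dimensional t-SNE minimizes $Q_{1/2}$ up to a universal additive constant.

\subsection{Open questions.}
The coefficient of $\log\log N$ in Theorem \ref{thm:main} lies between $1$ and $2$, and we do not know its value. Our examples for \eqref{eq:loglog} have large perplexity; is the correction still needed when the perplexity is bounded? The Gaussian kernel is formally the limit $\beta\to\infty$ and is not covered by Theorem \ref{thm:general}. Finally, our results concern the loss and not the algorithm. We do not know how large the excess loss $\Delta$ of gradient descent from a standard initialization can be.

\section{Proofs}

\subsection{Proof of the Lemma}
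\begin{proof}
Every $\ell$ counted in $r_x(i,j)$ has $p_{\ell|i}\geq p_{j|i}$. Hence $r_x(i,j)\leq1/p_{j|i}$, which is the first claim. In any embedding and for any $i$,
\begin{equation}\label{eq:count}
\#\{j\neq i: r_\psi(i,j)\leq k\}\leq k,
\end{equation}
since all these indices are counted in the rank of the farthest one. So $\sum_{j\neq i} r_\psi(i,j)^{-1-\varepsilon}\leq1+1/\varepsilon$, and Jensen's inequality gives
$$\log K-(1+\varepsilon)Q(\psi)=\E\log\frac{r_\psi(i,j)^{-1-\varepsilon}}{p_{j|i}}\leq\log\left(1+\frac1\varepsilon\right).$$
If $Q(\psi)<\log K$, take $\varepsilon=1/\log K$. Otherwise there is nothing to prove.
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:main}
We prove Theorem \ref{thm:general}(i). For classical t-SNE we have $\theta=1$, so the case $D=2$ is \eqref{eq:main}, and the case $\phi=x$ together with the Lemma is the upper bound in Theorem \ref{thm:dim}. The lower bounds are proved in \S\S\ref{sec:dim}--\ref{sec:loglog}.

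There are three steps. First, the loss controls the ranks. Second, any competitor can be replaced by a linear ordering of the points with almost the same ranks. Third, any ordering can be laid out on a self-similar set so that the loss is small.

We use the following standard properties of \eqref{eq:cvar}. The functional $T_\theta$ is monotone under stochastic domination, subadditive, and concave in the law of $Y$, and $T_\theta(sY+t)=sT_\theta(Y)+t$ for $s\geq0$. If $Y\geq0$, the infimum is attained at some $t\geq0$. Moreover
\begin{equation}\label{eq:T}
T_\theta(Y)\leq\frac{\E Y_+}{\theta},\qquad T_\theta(\log Y)\leq\log\frac{\E Y}{\theta}\quad (Y>0),\qquad T_\theta(\mathcal E)=1+\log\frac1\theta,
\end{equation}
where $\mathcal E$ always denotes a standard exponential variable independent of everything else. For the second inequality, take $t=\log(\E Y/\theta)-1$ in \eqref{eq:cvar} and use $\log_+s\leq s/e$.

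\medskip
\textit{Step 1. The loss controls the ranks.}

\begin{proposition}\label{prop:lower}
Every embedding $\psi$ into $\R^d$ satisfies $Q_\theta(\psi)\leq L(\psi)+\log(1/\theta)+C$. If $\beta\leq d$, the term $C$ can be omitted.
\end{proposition}

\begin{proof}[Proof for $\beta\leq d$]
Since $f$ is decreasing, $r_\psi(i,j)\leq z_i/f_{ij}$; this is the key observation of \cite{SS}. As $\theta=1/\rho$, subadditivity and \eqref{eq:T} give
$$Q_\theta(\psi)\leq T_\theta(\log z_i)+T_\theta\left(\log\frac1{f_{ij}}\right)\leq\log\frac z\theta+\rho\,\E\log\frac1{f_{ij}}.$$
The case $\beta>d$ is treated in \S\ref{sec:kernels}.
\end{proof}

\textit{Step 2. From an embedding to an ordering.}
An \emph{ordering} is a permutation $\pi$ of $\{1,\dots,N\}$, and we write $g_\pi(i,j)=|\pi(i)-\pi(j)|$. Minimizing $\E\log g_\pi$ is the minimum logarithmic arrangement problem of \cite{Chier}. Nearest neighbor graphs have small separators \cite{MTTV,HP}, and separators give orderings with short gaps \cite{BBKa}. We need a version of this principle that handles all ranks simultaneously and has the right dependence on $D$. It rests on the following theorem of Charikar, Chekuri, Goel, Guha and Plotkin \cite{CCGGP}.

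\begin{quote}
For every finite $X\subset\R^D$ and $s>0$ there is a random partition of $X$ into sets of diameter at most $s$ that separates any $y,y'\in X$ with probability at most $C\sqrt D\,\|y-y'\|/s$, where $C$ is universal.
\end{quote}
The next statement replaces diameter by cardinality and distance by rank.

\begin{proposition}\label{prop:partition}
Let $\phi$ be an embedding into $\R^D$ and let $M>1$. There is a random partition $\Pi_M$ of $\{1,\dots,N\}$ into sets of fewer than $M$ elements, consisting of a single set if $M>N$, such that the numbers
$$\gamma_i(k,M)=\max\left\{\P(\Pi_M\mbox{ separates } i\mbox{ and }j): j\neq i,\ r_\phi(i,j)\leq k\right\}\qquad(\max\emptyset=0)$$
satisfy, for all $k\geq1$,
$$\frac1N\sum_{i=1}^N\gamma_i(k,M)^D\leq(C\sqrt D)^D\,\frac kM.$$
\end{proposition}

\begin{proof}
A sufficiently small perturbation does not increase any rank, so we may assume that the points and their mutual distances are distinct. All balls are closed.

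Initially all points are uncovered. We run through the radii $s\in2^{\Z}$ in increasing order. As long as some ball of radius $s$ contains at least $M$ uncovered points, we \emph{select} it and declare its points covered. Nothing is selected for small $s$. In total, at most $N/M$ balls are selected, and fewer than $M$ points are never covered.

Choose $\xi$ uniformly in $[1,2]$. The \emph{level} of $i$ is the least $s$ such that $\phi_i\in B(y,\xi s)$ for some selected ball $B(y,s)$, and it is $\infty$ if there is no such $s$. The points of level $\infty$ form one part of $\Pi_M$. The points of level $s<\infty$ are divided into parts of diameter at most $s/2$ by the theorem just quoted. These points were still uncovered when the radius $s/2$ had been processed, so each part has fewer than $M$ elements.

Fix $k$. Let $B_i=B(\phi_i,h_i)$ be the smallest ball around $\phi_i$ that contains all $\phi_j$ with $r_\phi(i,j)\leq k$. It contains at most $2k$ of the points. Let $s_i$ be the least radius of a selected ball $B(y,s)$ such that $B(y,2s)$ meets $B_i$. If there is none, all points in $B_i$ have level $\infty$ and $\gamma_i(k,M)=0$.

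Otherwise let $\phi_j\in B_i$. Both $i$ and $j$ have level at least $s_i$. Their levels can differ only if, for some dyadic $s\geq s_i$, the number $\xi s$ lies between the distances of $\phi_i$ and $\phi_j$ from the set of centers of selected balls of radius $s$. This has probability at most $\sum_{s\geq s_i}h_i/s=2h_i/s_i$. For every $\xi$ for which the levels agree, $i$ and $j$ are separated with probability at most $C\sqrt D\,h_i/s_i$. Hence
\begin{equation}\label{eq:gamma}
\gamma_i(k,M)\leq C\sqrt D\,\min(1,h_i/s_i).
\end{equation}

Next, a point $w\notin\{\phi_1,\dots,\phi_N\}$ lies in at most $2k\cdot5^D$ of the balls $B_i$. This is the cone argument of \cite{Stone,MTTV}. Using a $1/2$-net of the unit sphere, cover $\R^D$ by at most $5^D$ cones with apex $w$ in which any two directions form an angle of at most $60^\circ$. Among the centers $\phi_i$ in one cone with $w\in B_i$, take the one farthest from $w$. Its ball contains all the others, so there are at most $2k$ of them.

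If $B_i$ meets $B(y,2s)$, then $B_i\cap B(y,4s)$ contains a ball of radius $\min(h_i,s)$. Comparing volumes, we obtain
$$\sum_{i:\,B_i\cap B(y,2s)\neq\emptyset}\min(1,h_i/s)^D\leq 4^D\cdot2k\cdot5^D.$$
Now sum over the at most $N/M$ selected balls and use \eqref{eq:gamma}.
\end{proof}

\begin{proposition}\label{prop:order}
For every embedding $\phi$ into $\R^D$ there is an ordering $\pi$ with
$$T_\theta(\log g_\pi)\leq Q_\theta(\phi)+\log(1+Q_\theta(\phi))+D\log(C\sqrt D/\theta).$$
\end{proposition}

\begin{proof}
Take the partitions $\Pi_M$ for $M=e^{Dh}$, $h=1,2,\dots$; only finitely many are nontrivial. Number the parts of each. Sort the indices lexicographically by the numbers of their parts, with larger $h$ more significant, and break ties arbitrarily. If $i$ and $j$ are not separated for any $h\geq h_0$, then all indices between them lie in the same part for $h=h_0$, so $g_\pi(i,j)<e^{Dh_0}$.

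Let $m(i,j)=\lceil\log r_\phi(i,j)\rceil$, $0<\varepsilon\leq1$ and $w\geq D$. For a fixed pair with $m(i,j)=m$, the probability that $\log g_\pi(i,j)>(1+\varepsilon)m+w$ is thus at most
$$G_i(m)=\sum_{h\geq\lfloor((1+\varepsilon)m+w)/D\rfloor}\gamma_i(e^m,e^{Dh}).$$
Write $\|\cdot\|_D$ for the $L^D$ norm with respect to a uniformly chosen $i$. By Proposition \ref{prop:partition} and the triangle inequality, $\|G(m)\|_D\leq C\sqrt D\,e^{-(\varepsilon m+w)/D}$. Therefore
$$\P\big(\log g_\pi(i,j)>(1+\varepsilon)m(i,j)+w\big)\leq\Big\|\sup_{m\geq0}G(m)\Big\|_D\leq\Big(\sum_{m\geq0}\|G(m)\|_D^D\Big)^{1/D}\leq C\sqrt D\Big(\frac2\varepsilon\Big)^{1/D}e^{-w/D}.$$
If $C\geq e$, the final bound holds trivially for $w<D$ as well. So $\log g_\pi-(1+\varepsilon)m$ is stochastically dominated by $D\log(C\sqrt D)+\log(2/\varepsilon)+D\mathcal E$, and
$$T_\theta(\log g_\pi)\leq(1+\varepsilon)(Q_\theta(\phi)+1)+\log\frac2\varepsilon+D\log\frac{eC\sqrt D}{\theta}.$$
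Take $\varepsilon=1/(1+Q_\theta(\phi))$. Here $\pi$ is still random, but by concavity in the law some realization of $\pi$ satisfies the same bound.
\end{proof}

\textit{Step 3. From an ordering to a small loss.}
On a set of dimension $\beta$, the kernel $f$ is comparable to the reciprocal of the rank. The same coincidence underlies the small-world models of \cite{Kleinberg,LN}. We use a set of slightly smaller dimension, which keeps $z$ under control.

\begin{proposition}\label{prop:draw}
There is $C_0=C_0(d,\beta)>0$ with the following property. Let $\pi$ be an ordering and $t\geq0$, and put $Y=\log g_\pi(i,j)+\mathcal E+C_0$ and $A=\theta^{-1}\E(Y-t)_+$. Then
$$\inf L\leq t+A+\log(1+A)+C.$$
If $\beta>d$, the term $\log(1+A)$ can be omitted.
\end{proposition}

\begin{proof}
Let $\frac12\min(\beta,d)\leq\delta\leq d$ with $\delta<\beta$, and put $\lambda=2^{d/\delta}$, so that $2\leq\lambda\leq C$. Identify the digits in base $2^d$ with the vectors in $\{0,1\}^d$. For an integer $n\geq0$ with digits $e_0,e_1,\dots$, let
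$$\Gamma(n)=\sum_{h\geq0}\lambda^he_h\in\R^d.$$
Since $\lambda\geq2$, the sums $\sum_{h\geq m}\lambda^he_h$ belonging to different strings of digits are $\lambda^m$-separated in the maximum norm, while $\sum_{h<m}\lambda^he_h$ has maximum norm less than $\lambda^m$. So a ball of radius $\lambda^m$ contains $\Gamma(n)$ for at most $C2^{dm}=C\lambda^{\delta m}$ values of $n$. It follows that, for every $n$,
\begin{equation}\label{eq:potential}
\sum_{n'\geq0}f(\|\Gamma(n)-\Gamma(n')\|)\leq C\sum_{m\geq0}\lambda^{(\delta-\beta)m}\leq C\left(1+\frac1{\beta-\delta}\right).
\end{equation}

Let $b=\lceil e^t\rceil$ and $S_m=b2^{dm}$. Choose $m_0\geq 0$ with $S_{m_0}\geq N$, let $\tau$ be uniform in $\{0,\dots,S_{m_0}-1\}$, and define
$$\psi_i=\Gamma\left(\left\lfloor\frac{\pi(i)+\tau}{b}\right\rfloor\right).$$
Each location is used at most $b$ times, so $z\leq Ce^t(1+1/(\beta-\delta))$ by \eqref{eq:potential}.

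Say that $S_m$ \emph{splits} a pair $(i,j)$ if $\lfloor(\pi(i)+\tau)/S_m\rfloor\neq\lfloor(\pi(j)+\tau)/S_m\rfloor$. This has probability at most $g_\pi(i,j)/S_m$, and it never happens for $m>m_0$. If $S_m$ splits the pair, then so do $S_0,\dots,S_{m-1}$. Let $S$ be the largest $S_m$ that splits the pair, with $S=0$ if there is none. Then $\P(S>s\mid i,j)\leq g_\pi(i,j)/s$ for all $s>0$, so $\log S$ is stochastically dominated by $\log g_\pi+\mathcal E$.

If $S=0$, then $\psi_i=\psi_j$. If $S=S_m$, the digits of index larger than $m$ agree, so $\|\psi_i-\psi_j\|\leq C\lambda^m=C(S/b)^{1/\delta}$. In both cases
$$\log\frac1{f_{ij}}\leq\frac\beta\delta\,(\log S+C_0-t)_+$$
for a suitable $C_0$. Averaging over $\tau$, we obtain
$$\inf L\leq t+\frac{\rho\beta}{\delta}\,\E(Y-t)_++\log\left(1+\frac1{\beta-\delta}\right)+C.$$
If $\beta>d$, take $\delta=d$; the second term is then $A$. If $\beta\leq d$, take $\delta=\beta(1+A)/(2+A)$; the second term is then at most $A+1$, and $\beta-\delta=\beta/(2+A)$.
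\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(i)]
Let $q=Q_\theta(\phi)$, take $\pi$ from Proposition \ref{prop:order}, and let $Y$ be as in Proposition \ref{prop:draw}. Then
$$T:=T_\theta(Y)\leq q+\log(1+q)+\frac D2\log D+(D+1)\log\frac1\theta+CD,$$
and in particular $1+T\leq CD^2(1+q)/\theta$. For a minimizer $t\geq0$ in \eqref{eq:cvar} we have $t+A=T$, so $\inf L\leq T+\log(1+T)+C$. Proposition \ref{prop:lower} completes the proof.
\end{proof}

To obtain \eqref{eq:clusters}, list the groups one after another and apply Proposition \ref{prop:draw} with $t=\log a$; then $A\leq\eta\log n+C$. In the setting of \cite{SS} one has $\eta\leq2en^{-4}$ and $p_{j|i}\leq2e/a$, and within a cluster $p_{j|i}\geq1/(6a)$. The upper bound on $p_{j|i}$ and \eqref{eq:count} give $\E\log_+(a/r_{\psi^*})\leq2e$. With \eqref{eq:clusters} this yields $\E\log_+(r_{\psi^*}/a)\leq C$. The lower bound on $p_{j|i}$ transfers the last estimate to a uniformly chosen pair from a cluster.

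\subsection{The result for lighter tails}\label{sec:kernels}
For $\beta>d$ the inequality $r_\psi\leq z_i/f_{ij}$ is wasteful, and we replace it by a maximal inequality. The estimates \eqref{eq:max}--\eqref{eq:Lbelow} hold for all $\beta$. Let
$$n_i(s)=\#\{\ell:\|\psi_\ell-\psi_i\|\leq s\},\qquad n_i^*(s)=\sup_{s'\geq s}\,(s/s')^d\,n_i(s').$$
For every $s>0$ we have
\begin{equation}\label{eq:max}
r_\psi(i,j)\leq n_i^*(s)\max\left(1,\frac{\|\psi_i-\psi_j\|}{s}\right)^d\qquad\mbox{and}\qquad\E\, n_i^*(s)\leq C\,\E\, n_i(s).
\end{equation}
The first inequality is immediate. For the second, tile $\R^d$ by cubes of diameter $s$, indexed by $v\in\Z^d$, and let $h(v)$ be the number of points in the cube $v$. If $\psi_i$ lies in this cube, then $n_i(s)\geq h(v)$ and $n_i^*(s)\leq C\mathcal Mh(v)$, where $\mathcal M$ is the Hardy--Littlewood maximal operator on $\Z^d$. Since $\mathcal M$ is bounded on $\ell^2(\Z^d)$,
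$$\sum_in_i^*(s)\leq C\sum_vh(v)\,\mathcal Mh(v)\leq C\sum_vh(v)^2\leq C\sum_in_i(s).$$

Put $\zeta=\min(1,z)$ and define $s_0\geq1$ by $f(s_0)=\zeta f(1)$. Then
\begin{equation}\label{eq:s0}
\E\,n_i(s_0)\leq1+\frac z{f(s_0)}\leq C\frac z\zeta,\qquad\qquad\frac\zeta{f(s)}=\left(\frac{2(1+s^2)}{1+s_0^2}\right)^{\beta/2}\geq\left(\frac s{s_0}\right)^\beta.
\end{equation}
Since $p_{j|i}\leq1$ and $f_{ij}\leq1$, we have $\E f_{ij}\leq\zeta$ and hence $\E\log_+(f_{ij}/\zeta)\leq1$. It follows that
\begin{equation}\label{eq:Lbelow}
L(\psi)=\log\frac z\zeta+(\rho-1)\,\E\log\frac1{f_{ij}}+\E\log\frac\zeta{f_{ij}}\geq\log\frac z\zeta+\rho\,\E\log_+\frac\zeta{f_{ij}}-1.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:lower} for $\beta>d$]
By \eqref{eq:max} and \eqref{eq:s0},
$$\log r_\psi(i,j)\leq\log n_i^*(s_0)+\frac d\beta\log_+\frac\zeta{f_{ij}}\qquad\mbox{and}\qquad \E\,n_i^*(s_0)\leq C\frac z\zeta.$$
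Apply $T_\theta$, use \eqref{eq:T} and $d/(\beta\theta)=\rho$, and compare with \eqref{eq:Lbelow}.
\end{proof}

\subsection{Constants and the input dimension $D$.}\label{sec:dim}
We prove the lower bound in Theorem \ref{thm:dim}.

\begin{proof}
Let $\mu_0$ be the probability measure on $\Z^D$ proportional to $e^{-\|v\|^2}$, and let $\mu$ be $\mu_0$ conditioned on $v\neq0$. Then $\mu\leq3\mu_0$, and the entropy $H$ of $\mu$ is at most $CD$. We take the data set $\{1,\dots,n\}^D$ with scales calibrated to the perplexity $K=e^H$, and let $n\to\infty$. The entropy of a row is strictly increasing in the scale. Hence $\sigma_i\to2^{-1/2}$ as the distance of $x_i$ from the boundary grows, and the law of $x_j-x_i$ given $i$ tends to $\mu$ in total variation.

The measure $\mu_0$ is a product of copies of a fixed measure of full support on $\Z$, so $|\widehat{\mu_0}(\omega)|\leq e^{-c\|\omega\|^2}$ on $[-\pi,\pi]^D$. Let $S\subset\Z^D$ be finite and $s>0$. We split the following integral at $\|\omega\|=s$, and use $|\widehat{1_S}|\leq|S|$ inside the ball and Plancherel's identity outside:
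$$\sum_{v,v'\in S}\mu_0(v-v')=\frac1{(2\pi)^D}\int_{[-\pi,\pi]^D}|\widehat{1_S}|^2\,\widehat{\mu_0}\,d\omega\leq|S|^2\left(\frac{C_1s}{\sqrt D}\right)^D+|S|\,e^{-cs^2}.$$
Given an ordering and $u\geq0$, cut the ordering into intervals of length $\lceil2e^u\rceil\leq3e^u$ with a random offset. A pair with $g_\pi\leq e^u$ stays together with probability at least $1/2$. Summing the last estimate over the intervals gives, uniformly in the ordering and in $u$ and $s$,
$$\P(\log g_\pi\leq u)\leq18e^u\left(\frac{C_1s}{\sqrt D}\right)^D+6e^{-cs^2}+o(1).$$
Let $u_0=D\log(\sqrt D/(eC_1))$. For $0\leq u\leq u_0$ take $s=e^{(u_0-u)/D}$. The first term becomes $18e^{-D}$, and the integral of the second over $[0,u_0]$ is at most $CD$. So, for large $n$, every ordering satisfies
$$\E\log g_\pi\geq u_0-CD\geq\frac D2\log D-CD;$$
for $u_0\leq0$ this is trivial. Proposition \ref{prop:order}, applied with $\theta=1$ to a planar embedding $\phi$, now gives $Q(\phi)\geq\frac D2\log D-CD$. Since $\log K\leq CD$, the claim follows.
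\end{proof}

\subsection{The level $\theta$ is unique.}\label{sec:unique}
The two remaining lower bounds use data with two kinds of neighbors, of which an embedding can respect only one at each point. Fix an integer $n\geq2$, let $b\to\infty$, and put $a=b^n$. From now on constants may depend on all parameters other than $b$. The index set is
$$\{1,\dots,a\}\times\{1,\dots,b\}\times\{0,1\},\qquad N=2ab.$$
For $m=1,2,3$, \emph{move $m$} replaces the $m$-th coordinate by a uniformly chosen different value. Given $i$, we obtain $j$ by move $m$ with probability $(1-1/N)w_m$, where $w_1+w_2+w_3=1$. With the remaining probability $1/N$ we choose $j\neq i$ uniformly. This last option changes each $Q_\theta$ by only $o(1)$.

These weights come from a data set. They are positive and symmetric. For large $\Omega$ there are points in $\R^{N-1}$ with $\|x_i-x_j\|^2=\Omega-\log p_{j|i}$, because after rescaling these distances are a small perturbation of those of a regular simplex. The scales $\sigma_i=2^{-1/2}$ then reproduce $p_{j|i}$, and all rows have the same perplexity.

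For $m=1,2$, let $\phi^{(m)}$ place the indices at consecutive integers on a line in lexicographic order, with the third coordinate least significant and the $m$-th coordinate next. The ranks under moves $1,2,3$ are then at most
\begin{equation}\label{eq:options}
(4a,\,N,\,2)\quad\mbox{for }\phi^{(1)}\qquad\mbox{and}\qquad(N,\,4b,\,2)\quad\mbox{for }\phi^{(2)}.
\end{equation}

Now let $\psi$ be any embedding into $\R^d$. Starting from a uniformly chosen $i$, let $j_1$ and $j_2$ be the results of independent moves $1$ and $2$, and put $U_m=\log(N/r_\psi(i,j_m))\in[0,\log N]$. By \eqref{eq:count},
\begin{equation}\label{eq:trivial}
\E\left(\log_+\frac a{r_\psi(i,j_1)}\,\Big|\,i\right)\leq2,\qquad\E\left(\log_+\frac b{r_\psi(i,j_2)}\,\Big|\,i\right)\leq2.
\end{equation}
With $\alpha_1=\log b+3$ and $\alpha_2=\log a+3$, the numbers
$$u_i=\E(U_1\mid i)/\alpha_1,\qquad v_i=\E(U_2\mid i)/\alpha_2$$
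therefore lie in $[0,1]$. They measure how well $\psi$ respects the two kinds of neighbors of $i$. We claim that
\begin{equation}\label{eq:exclusive}
\E\,u_iv_i\leq\frac C{\log N}.
\end{equation}

To see this, let $0\leq s\leq\log N$ and apply Proposition \ref{prop:partition} to $\psi$ with $k=Ne^{-s}$ and $M=Ne^{-s/2}$. The pair $(j_1,j_2)$ determines $i$, so each of its values has probability at most $8/N^2$. Thus $j_1$ and $j_2$ lie in the same part of $\Pi_M$ with probability at most $8M/N$. Otherwise one of them is separated from $i$. Hence
$$\P(\min(U_1,U_2)\geq s)\leq 8M/N+2\,\E\,\gamma_i(k,M)\leq Ce^{-s/(2d)}.$$
So $\E\,U_1U_2\leq\log N\cdot\E\min(U_1,U_2)\leq C\log N$. Since $U_1$ and $U_2$ are independent given $i$, this proves \eqref{eq:exclusive}.

\begin{proof}[Proof of Theorem \ref{thm:general}(ii)]
Let $\theta_1<\theta_2$ be the two levels $\theta,\theta'$. We construct data on which every embedding misses the minimum of $Q_{\theta_1}$ or that of $Q_{\theta_2}$ by at least $c'\log N$. By part (i), an optimal embedding misses the minimum of $Q_\theta$ by only $O(\log\log N)$, so the claim follows.

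Take $n=2$, $\eta=\min(\theta_2,3\theta_1/2)$, $\theta_0=(\theta_1+\eta)/2$ and
$$w_1=\frac{\eta+\theta_0}3,\qquad w_2=\frac{2\eta-\theta_0}3,\qquad w_3=1-\eta.$$
Note that $w_1,w_2\leq\theta_1$. Let $Y_1$ take the values $(\frac23,1,0)$, and $Y_2$ the values $(1,\frac13,0)$, under moves $1,2,3$, which we give the probabilities $w_1,w_2,w_3$. By \eqref{eq:options},
$$Q_\vartheta(\phi^{(m)})\leq T_\vartheta(Y_m)\log N+C\qquad\mbox{for }\vartheta\in\{\theta_1,\theta_2\}.$$
With $\bar\vartheta=\min(\vartheta,\eta)$ we compute
$$\vartheta\,T_\vartheta(Y_1)-\vartheta\,T_\vartheta(Y_2)=\left(w_2+\tfrac23(\bar\vartheta-w_2)\right)-\left(w_1+\tfrac13(\bar\vartheta-w_1)\right)=\frac{\bar\vartheta-\theta_0}3.$$
This is negative for $\vartheta=\theta_1$ and positive for $\vartheta=\theta_2$.

Given $\psi$, let $Y=Y_1$ if $u_i\geq v_i$ and $Y=Y_2$ otherwise, and let $\lambda=\P(u_i\geq v_i)$. By \eqref{eq:trivial} and \eqref{eq:exclusive},
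$$\E\left(Y\log N-\log r_\psi\right)_+\leq C+C\log N\cdot\E\min(u_i,v_i)\leq C\sqrt{\log N}.$$
The type of move is independent of $i$, so the law of $Y$ is the mixture of the laws of $Y_1$ and $Y_2$ with weights $\lambda$ and $1-\lambda$. Subadditivity, \eqref{eq:T} and concavity give
$$Q_\vartheta(\psi)\geq\big(\lambda T_\vartheta(Y_1)+(1-\lambda)T_\vartheta(Y_2)\big)\log N-C\sqrt{\log N}.$$
For large $N$ we conclude that $Q_{\theta_1}(\psi)\geq Q_{\theta_1}(\phi^{(1)})+c'\log N$ if $\lambda\leq1/2$, and that $Q_{\theta_2}(\psi)\geq Q_{\theta_2}(\phi^{(2)})+c'\log N$ if $\lambda>1/2$.
\end{proof}

\subsection{The logarithmic correction is necessary.}\label{sec:loglog}
It remains to prove \eqref{eq:loglog}, so let $d=\beta=2$ and $\rho=1$. The Cauchy kernel just fails to be integrable in the plane. As a result, the loss overcharges pairs of very large rank.

\begin{proposition}\label{prop:overcharge}
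For every planar embedding $\psi$ and every $\Lambda\geq1$,
$$Q(\psi)+\P\big(\log r_\psi(i,j)\geq L(\psi)+\Lambda\big)\log\Lambda\leq L(\psi)+C.$$
\end{proposition}

\begin{proof}
We use the notation of \S\ref{sec:kernels}; now $1+s_0^2=2/\zeta$. Since $\min(1,s_0^2/s^2)\leq(1+s_0^2)f(s)$,
$$\sum_{m\geq0}4^{-m}\,\E\,n_i(2^ms_0)\leq\frac43\left(1+\frac{2z}\zeta\right)\leq\frac{4z}\zeta.$$
So there is an integer $0\leq m\leq\Lambda/4$ such that $s_1=2^ms_0$ satisfies $4^{-m}\,\E\,n_i(s_1)\leq16z/(\zeta\Lambda)$.

Let $\chi$ be the indicator of the event $\|\psi_i-\psi_j\|\geq s_1$. On this event, \eqref{eq:max} and \eqref{eq:s0} give $r_\psi(i,j)\leq4^{-m}n_i^*(s_1)\,\zeta/f_{ij}$. Thus, in all cases,
$$r_\psi(i,j)\,f_{ij}\,\Lambda^{\chi}\leq z_i+\Lambda\zeta\,4^{-m}n_i^*(s_1).$$
By \eqref{eq:max} the right-hand side has mean at most $Cz$, so Jensen's inequality gives
$$Q(\psi)+\P(\chi=1)\log\Lambda\leq L(\psi)+C.$$
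If $\chi=0$, then $r_\psi(i,j)\leq n_i(s_1)$, and $\E\,n_i(s_1)\leq Ce^{L(\psi)+\Lambda/2}$ by \eqref{eq:Lbelow}. By Markov's inequality, the event that $\chi=0$ and $\log r_\psi\geq L(\psi)+\Lambda$ has probability at most $Ce^{-\Lambda/2}$. The claim follows.
\end{proof}

\begin{proof}[Proof of \eqref{eq:loglog}]
We may assume $\varepsilon<1$. We use the data of \S\ref{sec:unique} with $w_3=0$. Write $\ell=\log\log N$ and $\kappa=1-\varepsilon/2$, and define $w_1,w_2$ by
$$w_1+w_2=1,\qquad w_2\alpha_2=w_1\alpha_1+\kappa\ell.$$
Then $w_2\to1/(n+1)$. We fix $n$ so large that $w_1-\kappa\geq\varepsilon/4$ and $w_2\leq\varepsilon^2/32$ for large $b$. Put $F=\log N-w_1\alpha_1$. By \eqref{eq:options},
\begin{equation}\label{eq:competitor}
Q(\phi^{(2)})\leq\log N-w_2\alpha_2+C=F-\kappa\ell+C.
\end{equation}

The loss, however, prefers to respect move $1$. Send all indices with the same second coordinate to a common point, and arrange these $b$ points in a $\lceil\sqrt b\rceil\times\lceil\sqrt b\rceil$ grid of mesh $\sqrt{\log N}$. Then $z\leq2a(1+C\log b/\log N)\leq Ca$. Moreover $f_{ij}=1$ under move $1$, and $1/f_{ij}\leq Cb\log N$ for all pairs. Hence every optimal $\psi^*$ satisfies
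\begin{equation}\label{eq:Lopt}
L(\psi^*)\leq\log a+w_2(\log b+\ell)+C\leq F+w_2\ell+C.
\end{equation}

Let $u_i,v_i$ be the numbers associated with $\psi^*$ and put $v=\E\,v_i$. From $u_i+v_i\leq1+u_iv_i$ and \eqref{eq:exclusive} we get
\begin{equation}\label{eq:Qopt}
Q(\psi^*)=\log N-w_1\alpha_1\,\E(u_i+v_i)-\kappa v\ell+o(1)\geq F-\kappa v\ell-C.
\end{equation}

It remains to show that $v$ is small. Take $\Lambda=\frac14\log b$. Since $w_1\geq1-\varepsilon/4>3/4$, estimate \eqref{eq:Lopt} gives $L(\psi^*)+\Lambda\leq\log N-\Lambda$ for large $b$. By Markov's inequality $\P(U_1>\Lambda\mid i)\leq5u_i$, and hence $\P(U_1\leq\Lambda\mid i)\geq v_i(1-5u_i)$. Using \eqref{eq:exclusive} once more,
$$\P\big(\log r_{\psi^*}\geq L(\psi^*)+\Lambda\big)\geq w_1\P(U_1\leq\Lambda)-\frac1N\geq w_1v-\frac C{\log N}.$$
As $\log\Lambda=\ell+O(1)$, Proposition \ref{prop:overcharge} and \eqref{eq:Lopt} yield $Q(\psi^*)\leq F+(w_2-w_1v)\ell+C$. Comparing with \eqref{eq:Qopt}, we find $(w_1-\kappa)v\leq w_2+o(1)$, so $v\leq\varepsilon/4$ for large $b$. Finally, \eqref{eq:competitor} and \eqref{eq:Qopt} give, for large $b$,
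\[ Q(\psi^*)-Q(\phi^{(2)})\geq\kappa(1-v)\ell-C\geq(1-\varepsilon)\log\log N. \qedhere \]
\end{proof}

\end{document}
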